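# Line-Independent Current Sharing and Voltage Balancing in DC Microgrids with Non-Passive Exponential Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line-independent consensus controllers are known to achieve current sharing and voltage balancing in DC microgrids whose loads are incrementally passive. This excludes even a plain constant-power load. We remove the restriction for averaged Buck-converter networks with RL lines and a generation unit at every bus. Our distributed controller admits ZIE (constant impedance, constant current, and exponential) loads with arbitrary real exponents. It needs bounds on the per-unit load curves, local filter parameters, local voltage derivatives, and a common clock whose sampling intervals grow without bound.

On every connected network, the controller keeps voltages within prescribed limits and makes every nondegenerate operating point in a slightly smaller band asymptotically stable. From any initial state within the limits, and whether or not an exact operating point exists, the sampled sharing error ultimately exceeds the best admissible one by at most a term quadratic in the band width. This term does not depend on the size, topology, or lines of the network. Under an explicit margin condition, convergence is global and exact.

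The scheme is slow, and some slowdown is unavoidable. For any load with negative incremental conductance, no finite-dimensional linear time-invariant or periodic controller regulates all nondegenerate linearized networks. Neither does any controller with a finite load-tracking gain.

## I. Introduction

Islanded DC microgrids (DCmGs) pool several distributed generation units (DGUs) to feed loads over a network of power lines. Their secondary control layer usually has two goals. *Current sharing* asks that the DGUs be loaded in proportion to their ratings, and *voltage balancing* fixes a weighted mean of the bus voltages. Since units and lines come and go, one wants a plug-and-play design that uses no information on the lines, the topology, or the number of units.

Consensus-based solutions for linear loads are given in [2], [3]. Nahata, Turan, and Ferrari-Trecate [1] obtained a line-independent design for dynamic lines and ZIE loads. Their stability theorem requires

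$$
(1-r_i)P^*_{Li}\bar V_i^{\,r_i}<Y_{Li}\bar V_i^2 \tag{1}
$$

at every bus with exponent $r_i<1$. In other words, these loads must have positive incremental conductance at the operating point $\bar V$. A constant-power load on its own violates (1), however small it is. For general exponents the theorem is local, and both the existence of $\bar V$ and the positivity of the voltages are assumed.

Other contributions relax some of these restrictions. Unknown constant-power loads are handled in [4], for voltage regulation without current sharing. The distributed schemes of [5], [6] admit such loads, subject to dissipativity conditions on the subsystems. Voltage containment and practical current sharing are obtained in [7] for linear loads. On the negative side, [8] shows for a family of dispatch controllers that no fixed tuning stabilizes two equilibria whose power-flow determinants have opposite signs, in line with the classical sign condition for integral control [9].

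These results leave open whether load passivity is an intrinsic requirement of plug-and-play current sharing. The question matters for ordinary networks: in Section VI, a single line outage changes the determinant sign in a 48 V ring of 1 kW loads.

### A. Paper Contributions

We show that load passivity can be dropped, provided the controller is allowed to slow down.

First, we give a line-independent controller for loads with arbitrary exponents and powers, within known bounds. It stabilizes every nondegenerate operating point in a prescribed band, whatever the inertia of the power-flow Jacobian. For almost all load powers, every operating point is nondegenerate.

Second, we prove a global guarantee that assumes neither existence nor nondegeneracy. Voltages never leave their limits, and the sampled root-mean-square sharing error is ultimately within $\frac65\kappa\Delta^2$ of the best admissible value. Here $\Delta$ is the width of the voltage band and $\kappa$ bounds the curvature of the per-unit loads. An operating point in the prescribed band with margin at least $2\kappa\Delta$ attracts all trajectories.

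Third, we prove that once (1) is strictly violated, linear time-invariant control, linear periodic control, and control with a finite load-tracking gain each fail on some nondegenerate network. This holds even for centralized controllers.

Several ingredients are borrowed. The form of the consensus variable comes from [1], and voltage-derivative damping from [4]. Obtaining gradients by perturbing a reciprocal network goes back to [10]; see also [11]. Letting a plant settle between optimization steps is standard in extremum seeking [12]. That a forward and a backward gradient step together descend the squared gradient norm is shown in [13], and [14] proves global linear convergence of such an iteration under uniform nondegeneracy. Our global bound needs no nondegeneracy and accommodates constraints. Its proof adapts the comparison-point technique used for Gauss–Newton methods in [15].

Section II presents the model and the primary layer, and Section III the secondary layer and its steady states. Section IV contains the main theorem and Section V the impossibility results. An example and conclusions follow.

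### B. Preliminaries and notation

For $x\in\mathbb R^N$, $[x]$ is the diagonal matrix with diagonal $x$. We write $\mathbf 1$ for the vector of ones, $\mathbf I$ for the identity, and $a_+=\max\{a,0\}$. Let $w_i>0$ be the rated current of DGU $i$, and $W=[w]$. We use

$$
\langle x,y\rangle=\frac{\sum_i w_ix_iy_i}{\sum_i w_i},\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad \langle x\rangle=\langle x,\mathbf 1\rangle,\qquad \Pi x=x-\langle x\rangle\mathbf 1 .
$$

Thus $\|x\|\le\|x\|_\infty$ is a weighted root-mean-square value and $\Pi$ is an orthogonal projection. Operator norms and self-adjointness refer to this inner product. Componentwise saturation onto a box is the orthogonal projection onto that box, and is therefore nonexpansive.

## II. DCmG Model and Primary Voltage Control

*DCmG model:* We adopt the model of [1]. The electrical graph is connected, has $N\ge2$ buses and incidence matrix $B$, and each bus hosts a DGU and a load. The bus voltages $V$, filter currents $I_t$, and line currents $I$ obey

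$$
\begin{aligned}
C_{ti}\dot V_i&=I_{ti}-I_{Li}(V_i)-(BI)_i,\\
L_{ti}\dot I_{ti}&=-V_i-R_{ti}I_{ti}+V_{ti},\\
L\dot I&=-RI+B^TV .
\end{aligned}\tag{2}
$$

The diagonal matrices $R$ and $L$ collect the line parameters $R_l,L_l>0$. As in [1], the converter commands $V_{ti}$ are not subject to saturation.

*Load model:* A ZIE load draws

$$
I_{Li}(V_i)=Y_{Li}V_i+\bar I_{Li}+P^*_{Li}V_i^{r_i-1},\qquad r_i\in\mathbb R. \tag{3}
$$

Let $f_i=I_{Li}/w_i$ be the per-unit load curve. Except in Lemma 1, we use only that $f_i$ is $C^2$. In steady state, a voltage profile $V$ requires the per-unit DGU currents

$$
J(V)=AV+f(V),\qquad A=W^{-1}BR^{-1}B^T .
$$

The operator $A$ is self-adjoint and positive semidefinite, and $A\mathbf 1=0$.

*Voltage limits:* Fix $0<V_{\min}<V_{\max}$, put $\Delta=V_{\max}-V_{\min}$, and choose a clearance $\zeta\in(0,\Delta/8)$, which may be arbitrarily small. Define the nested boxes

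$$
\mathcal B_m=[V_{\min}+m\zeta,\;V_{\max}-m\zeta]^N,\qquad m=0,\dots,4,
$$

and let $\mathrm{sat}_m$ denote saturation onto $\mathcal B_m$.

**Assumption 1.** The reference vector $V_{ref}$ lies in $\mathcal B_4$. Constants $p\ge1$ and $d,\kappa>0$ are known such that, on $[V_{\min},V_{\max}]$,

$$
|f_i|\le p,\qquad |f_i'|\le d,\qquad |f_i''|\le\kappa\qquad\text{for all }i.
$$

Every finite collection of ZIE loads admits such constants, and each bus can check them on its own.

*Primary control:* Choose $\alpha>0$ and a droop coefficient

$$
0<\varrho\le\min\Big\{\frac{\zeta}{p},\ \frac1{20d},\ \frac1{\kappa\Delta}\Big\}. \tag{4}
$$

Let $\psi$ be a nondecreasing $C^2$ function on $(V_{\min},V_{\max})$ that vanishes on $[V_{\min}+\zeta,V_{\max}-\zeta]$, tends to $-\infty$ at $V_{\min}$, and tends to $+\infty$ at $V_{\max}$. Given a set-point $v_i$, DGU $i$ applies

$$
\begin{aligned}
u_i&=V_i+\varrho\big(I_{ti}/w_i+\psi(V_i)\big),\\
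V_{ti}&=V_i+R_{ti}I_{ti}+\frac{L_{ti}w_i}{\varrho}\Big(\alpha(v_i-u_i)-\big(1+\varrho\psi'(V_i)\big)\dot V_i\Big).
\end{aligned}\tag{5}
$$

As in [4], this uses the local filter parameters and the local signal $\dot V_i$. Substituting (5) into (2) gives

$$
\dot u=\alpha(v-u),\qquad W^{-1}C_t\dot V=\frac{u-V}{\varrho}-\psi(V)-f(V)-W^{-1}BI, \tag{6}
$$

where $C_t=\mathrm{diag}(C_{ti})$ and $\psi$ acts componentwise.

## III. Secondary Control in DCmGs

### A. Problem formulation

**Definition 1 (Operating point and margin).** A positive vector $\bar V$ is an *operating point* if it achieves current sharing, $\Pi J(\bar V)=0$, and voltage balancing, $\langle\bar V\rangle=\langle V_{ref}\rangle$. Its *margin* is

$$
\mu=\min\big\{\|\Pi(A+[f'(\bar V)])\xi\|:\ \langle\xi\rangle=0,\ \|\xi\|=1\big\}.
$$

It is *nondegenerate* if $\mu>0$.

These are the two objectives of [1]. Passive loads make $A+[f'(\bar V)]$ positive definite on zero-mean vectors. Nondegeneracy imposes no sign on the eigenvalues.

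Since the band may contain no operating point, we also need a benchmark that always exists.

**Definition 2 (Best admissible error).** A profile $V\in\mathcal B_4$ is *admissible* if $\langle V\rangle=\langle V_{ref}\rangle$ and $\|J(V)\|_\infty\le p$. We denote by $\mathcal E^\circ$ the minimum of $\|\Pi J(V)\|$ over admissible profiles.

The admissible set is compact and contains $\langle V_{ref}\rangle\mathbf 1$, so the minimum exists. As $p\ge1$, it contains every balanced profile in $\mathcal B_4$ that overloads no DGU. It also contains every operating point $\bar V\in\mathcal B_4$, because $J(\bar V)=\langle f(\bar V)\rangle\mathbf 1$ there.

Along trajectories, we measure both objectives by

$$
\mathcal E(t)=\Big(\|\Pi W^{-1}I_t(t)\|^2+\varrho^{-2}\langle V(t)-V_{ref}\rangle^2\Big)^{1/2}.
$$

### B. Consensus-based secondary control

Let $\mathcal L_c$ be the Laplacian of a connected undirected communication graph with arbitrary positive weights. The DGUs run the consensus filter

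$$
\dot\Omega=\mathcal L_c(V_{ref}-v-\omega),\qquad \omega=W^{-1}\mathcal L_c\Omega . \tag{7}
$$

Note that $\langle\omega\rangle=0$ for every $\Omega$, so no initialization is needed.

The DGUs share sampling instants $0=t_0<t_1<\cdots$ such that

$$
T_n=t_{n+1}-t_n\to\infty, \tag{8}
$$

at any rate, for instance logarithmically. The set-point equals $v^n$ on $[t_n,t_{n+1})$. At the end of this interval, each DGU samples its own component of

$$
y^n=V_{ref}-V(t_{n+1})-\omega(t_{n+1}).
$$

Starting from any $v^0\in\mathcal B_3$, the set-points alternate between a probe and a correction:

$$
\begin{aligned}
v^{2k+1}&=\mathrm{sat}_2\big(v^{2k}+h\,y^{2k}\big),\\
v^{2k+2}&=\mathrm{sat}_3\Big(v^{2k}+\frac{\theta}{h}\big(y^{2k}-y^{2k+1}\big)\Big),
\end{aligned}\tag{9}
$$

with gains

$$
0<h\le\frac{\zeta}{2\Delta},\qquad 0<\theta\le\frac18 . \tag{10}
$$

In particular, $h<1/16$.

**Remark 1 (Structure of the controller).** Update (9) is local, and (7) requires each DGU to exchange two scalars with its neighbors. No DGU knows $N$ or any line parameter, and none identifies a model. The constants in (4) and (10) can be fixed once for all units. For $\theta=h^2$ and inactive saturations, (9) is a sampled version of the voltage integrator of [1] whose gain changes sign at every sample.

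### C. Analysis of equilibria

We first show that degeneracy is exceptional.

**Lemma 1.** *Fix all data except $P_L^*$ in (3). For almost every $P_L^*\in\mathbb R^N$, all operating points are nondegenerate.*

*Proof.* On the $N$-dimensional manifold $\{V>0:\langle V\rangle=\langle V_{ref}\rangle\}\times\mathbb R$, define

$$
\Theta_i(V,\epsilon)=V_i^{1-r_i}\big(\epsilon w_i-w_i(AV)_i-Y_{Li}V_i-\bar I_{Li}\big).
$$

A vector $\bar V$ is an operating point for $P_L^*$ if and only if $\Theta(\bar V,\epsilon)=P_L^*$ for some $\epsilon$. At such a point, the derivative of $\Theta$ is

$$
(\xi,\eta)\mapsto \mathrm{diag}(w_i\bar V_i^{1-r_i})\big(\eta\mathbf 1-(A+[f'(\bar V)])\xi\big),\qquad\langle\xi\rangle=0 .
$$

It is singular exactly when $\mu=0$. By Sard's theorem, the critical values of $\Theta$ form a null set. ∎

Next, we describe the steady state under a constant set-point $v\in\mathcal B_2$. The matrix $\mathbf I+\varrho A$ is an M-matrix with unit row sums, so its inverse is row-stochastic. By (4), the map

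$$
V\mapsto(\mathbf I+\varrho A)^{-1}\big(v-\varrho f(V)\big)
$$

sends $\mathcal B_1$ into itself and is a contraction in $\|\cdot\|_\infty$. Hence

$$
V+\varrho J(V)=v \tag{11}
$$

has exactly one solution $\mathsf V(v)$ in $\mathcal B_1$. Since $\psi$ vanishes there, the state $x=(V,I,u,\omega)$ has the equilibrium

$$
x^*(v)=\big(\mathsf V(v),\ R^{-1}B^T\mathsf V(v),\ v,\ \Pi(V_{ref}-v)\big).
$$

At this equilibrium, the sampled signal equals

$$
g(v)=\Pi v-\mathsf V(v)+\langle V_{ref}\rangle\mathbf 1=\varrho\,\Pi J(\mathsf V(v))+\langle V_{ref}-\mathsf V(v)\rangle\mathbf 1 . \tag{12}
$$

The last two terms are orthogonal, so $\|g(v)\|=\varrho\,\mathcal E$ in steady state.

If $V^\circ$ is admissible, then $v^\circ=V^\circ+\varrho J(V^\circ)$ satisfies

$$
v^\circ\in\mathcal B_3,\qquad \mathsf V(v^\circ)=V^\circ,\qquad \|g(v^\circ)\|=\varrho\|\Pi J(V^\circ)\| . \tag{13}
$$

In particular, each operating point $\bar V\in\mathcal B_4$ yields a zero $\bar v\in\mathcal B_3$ of $g$, and hence a closed-loop equilibrium $(x^*(\bar v),\bar v)$.

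For $v,v'\in\mathcal B_2$, let $D(v,v')$ be the diagonal matrix of secant slopes

$$
D_{ii}(v,v')=\int_0^1 f_i'\big((1-s)\mathsf V_i(v)+s\mathsf V_i(v')\big)\,ds,
$$

and put

$$
S(v,v')=\big(\mathbf I+\varrho(A+D(v,v'))\big)^{-1},\qquad M(v,v')=\Pi-S(v,v'),\qquad \ell=\tfrac{20}{19}.
$$

Assumption 1 gives

$$
\|D(v,v'')-D(v,v')\|\le\min\Big\{2d,\ \frac\kappa2\|\mathsf V(v'')-\mathsf V(v')\|_\infty\Big\}. \tag{14}
$$

**Lemma 2.** *For all $v,v',v''\in\mathcal B_2$, the following statements hold.*

1. *$\|g(v)\|_\infty\le2\Delta$.*
2. *$S(v,v')$ and $M(v,v')$ are self-adjoint with norm at most $\ell$, and*
$$
\mathsf V(v')-\mathsf V(v)=S(v,v')(v'-v),\qquad g(v')-g(v)=M(v,v')(v'-v).
$$
3. *One has*
$$
g(v'')-g(v)-M(v,v')(v''-v)=\varrho\,S(v,v')\big(D(v,v'')-D(v,v')\big)\big(\mathsf V(v'')-\mathsf V(v)\big). \tag{15}
$$
*The norm of this vector is at most $\beta_0\|v''-v\|$, where $\beta_0=\frac12\ell^2\varrho\kappa\Delta$.*

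*Proof.* Write $g(v)=(v-\mathsf V(v))+\langle V_{ref}-v\rangle\mathbf 1$. Each term has entries of modulus at most $\Delta$, which proves Statement 1.

Since $A\succeq0$ and $\varrho d\le1/20$, we have $0\prec S\preceq\ell\mathbf I$. Together with $0\preceq\Pi\preceq\mathbf I$, this gives $\|M\|\le\ell$. Subtracting (11) at $v$ from (11) at $v'$ gives the formula for $\mathsf V$, and (12) then gives the one for $g$.

For Statement 3, let $\xi=\mathsf V(v'')-\mathsf V(v)$. The left side of (15) equals $S(v,v')(v''-v)-\xi$. Inserting $v''-v=(\mathbf I+\varrho(A+D(v,v'')))\xi$ yields (15). The bound follows from (14) and $\|\xi\|\le\ell\|v''-v\|$. ∎

## IV. Stability of the DC Microgrid Network

We first study one cycle of (9) with the samples replaced by their steady-state values. For $v\in\mathcal B_3$, the probe $v'=v+hg(v)$ lies in $\mathcal B_2$ by Lemma 2 and (10). The cycle then maps $v$ to

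$$
F(v)=\mathrm{sat}_3\Big(v+\frac\theta h\big(g(v)-g(v')\big)\Big)=\mathrm{sat}_3\big(v-\theta M(v,v')g(v)\big). \tag{16}
$$

Because $M$ is self-adjoint, $Mg$ approximates the gradient of $\frac12\|g\|^2$, whatever the signs of the eigenvalues of $M$. The next lemma turns this observation into a global estimate.

**Lemma 3.** *Let $\beta=\frac35\varrho\kappa\Delta$ and $G^*=\varrho\big(\mathcal E^\circ+\frac65\kappa\Delta^2\big)$. For every $v\in\mathcal B_3$,*

$$
\big(\|g(F(v))\|-G^*\big)_+\le(1-2\theta\beta^2)\big(\|g(v)\|-G^*\big)_+ .
$$

*Proof.* Write $g=g(v)$, $G=\|g\|$, $M=M(v,v')$, $s=F(v)-v$, and $G_1=\|g(F(v))\|$. By (16) and self-adjointness, $s$ minimizes

$$
Q(z)=2\langle g,Mz\rangle+\theta^{-1}\|z\|^2\qquad\text{subject to }v+z\in\mathcal B_3 .
$$

Expanding the square and using Lemma 2,

$$
\begin{aligned}
G_1^2&\le G^2+2\langle g,Ms\rangle+2\beta_0G\|s\|+\ell^2\|s\|^2\\
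&=G^2+Q(s)+2\beta_0G\|s\|-(\theta^{-1}-\ell^2)\|s\|^2\\
&\le G^2+Q(s)+\frac{\theta\beta_0^2}{1-\theta\ell^2}G^2\\
&\le G^2+Q(s)+\theta\beta^2G^2 .
\end{aligned}\tag{17}
$$

The last step uses $\ell^4/\big(4(1-\ell^2/8)\big)<9/25$.

Let $v^\circ$ be the set-point (13) of a profile attaining $\mathcal E^\circ$. Since $\|v^\circ-v\|\le\Delta$ and $\beta_0\le\beta$, Lemma 2 gives

$$
\langle g,M(v^\circ-v)\rangle\le\langle g,g(v^\circ)-g\rangle+\beta\Delta G\le G\big(\varrho\mathcal E^\circ-G+\beta\Delta\big).
$$

Put $\sigma=\theta\beta G/\Delta$. Since $G\le2\Delta$, $\beta\le3/5$, and $\theta\le1/8$, we have $\sigma\in[0,1]$. Hence $z=\sigma(v^\circ-v)$ is feasible, and

$$
Q(s)\le Q(z)\le2\sigma G\big(\varrho\mathcal E^\circ-G+\beta\Delta\big)+\sigma\beta\Delta G .
$$

Now $\theta\beta^2G^2=\sigma\beta\Delta G$ and $G^*=\varrho\mathcal E^\circ+2\beta\Delta$. Thus (17) becomes

$$
G_1^2\le G^2+2\sigma G(G^*-G)\le\big((1-\sigma)G+\sigma G^*\big)^2,
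$$

so that $G_1-G^*\le(1-\sigma)(G-G^*)$. If $G\le G^*$, this gives $G_1\le G^*$. If $G>G^*$, then $G>2\beta\Delta$ and therefore $\sigma>2\theta\beta^2$. ∎

**Lemma 4.** *Let $\bar V\in\mathcal B_4$ be an operating point with margin $\mu>0$ and set-point $\bar v$. Suppose that $v\in\mathcal B_3$ and $v'=v+hg(v)$ satisfy*

$$
\kappa\|\mathsf V(v)-\bar V\|_\infty\le\frac\mu2,\qquad \kappa\|\mathsf V(v')-\bar V\|_\infty\le\frac\mu2 . \tag{18}
$$

*Then*

$$
\|F(v)-\bar v\|\le\gamma\|v-\bar v\|,\qquad \gamma=\Big(1-\frac{\theta}{18}\Big(\frac{\varrho\mu}{1+\varrho\mu}\Big)^2\Big)^{1/2}\in\Big(\frac12,1\Big).
$$

*Proof.* Keep the notation $g,G,M$, and let $\xi=\bar V-\mathsf V(v)$ and $\bar D=D(v,\bar v)$. By (14), (18), and the symmetry of $D$ in its arguments,

$$
\|\bar D-[f'(\bar V)]\|\le\frac\mu4,\qquad \|\bar D-D(v,v')\|\le\min\Big\{\frac\mu4,\,2d\Big\}.
$$

Since $g(\bar v)=0$, (12) gives $-g=\varrho\Pi(A+\bar D)\xi-\langle\xi\rangle\mathbf 1$. Therefore

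$$
|\langle\xi\rangle|\le G,\qquad \varrho\|\Pi(A+\bar D)\xi\|\le G . \tag{19}
$$

Split $\xi=\Pi\xi+\langle\xi\rangle\mathbf 1$, and use $A\mathbf 1=0$ and the definition of $\mu$. This yields $\frac34\varrho\mu\|\Pi\xi\|\le(1+\varrho d)G$, hence

$$
\varrho\mu\|\Pi\xi\|\le\tfrac75G . \tag{20}
$$

Applying (15) with $v''=\bar v$, we obtain

$$
\|M(v-\bar v)-g\|\le\ell\varrho\Big(\frac\mu4\|\Pi\xi\|+2d|\langle\xi\rangle|\Big)\le\ell\Big(\frac7{20}+\frac1{10}\Big)G\le\frac G2 .
$$

Thus $\langle Mg,v-\bar v\rangle\ge G^2/2$. Since $\mathrm{sat}_3$ is nonexpansive and fixes $\bar v$,

$$
\|F(v)-\bar v\|^2\le\|v-\bar v\|^2-\theta G^2+\theta^2\ell^2G^2\le\|v-\bar v\|^2-\tfrac12\theta G^2 .
$$

It remains to bound $\|v-\bar v\|$ in terms of $G$. We have $\bar v-v=\xi+\varrho(A+\bar D)\xi$, and the mean of the last term is $\varrho\langle\bar D\xi\rangle$. By (19) and (20),

$$
\|\bar v-v\|\le\tfrac{21}{20}\|\xi\|+G\le3\Big(1+\frac1{\varrho\mu}\Big)G .
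$$

The last two displays prove the claim. ∎

To account for transients, we use the norm

$$
|x|=\|V\|+\|u\|+\|\omega\|+\Big(I^TLI\Big/\sum_iw_i\Big)^{1/2}.
$$

The following lemma is proved in the Appendix.

**Lemma 5.** *If $V(0)$ is in the interior of $\mathcal B_0$, the closed-loop solution exists for all $t\ge0$ and $V(t)$ stays in a compact subset of that interior. Moreover, there are $c\ge1$ and $\lambda>0$ such that*

$$
|x^*(v)-x^*(v')|\le c\|v-v'\|\qquad\text{for }v,v'\in\mathcal B_2,
$$

$$
|x(t)-x^*(v^n)|\le c\,e^{-\lambda(t-t_n)}|x(t_n)-x^*(v^n)|\qquad\text{for }t\in[t_n,t_{n+1}].
$$

*These constants depend only on $\alpha$, $\varrho$, the extreme values of $C_{ti}/w_i$, the largest ratio $L_l/R_l$, and the smallest positive eigenvalue of $W^{-1}\mathcal L_c^2$.*

The controller does not use $c$ or $\lambda$. We can now state the main result.

**Theorem 1 (Current sharing without load passivity).** *Consider the DCmG (2) under Assumption 1, with the controller (4), (5), (7)–(10). Let the electrical and communication graphs be connected, with arbitrary size, line parameters, and communication weights. Consider initial states with $V_{\min}<V_i(0)<V_{\max}$ and $v^0\in\mathcal B_3$, the currents and $\Omega(0)$ being arbitrary. Then:*

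1. *$V_{\min}<V_i(t)<V_{\max}$ for all $i$ and all $t\ge0$.*
2. *For every such initial state,*
$$
\limsup_{k\to\infty}\ \mathcal E(t_{2k+1})\le\mathcal E^\circ+\frac65\kappa\Delta^2 . \tag{21}
$$
3. *For every nondegenerate operating point $\bar V\in\mathcal B_4$, the equilibrium $(x^*(\bar v),\bar v)$ is locally asymptotically stable.*
4. *If an operating point $\bar V\in\mathcal B_4$ has margin $\mu\ge2\kappa\Delta$, this equilibrium attracts every such initial state. In particular, $\mathcal E(t)\to0$.*

*Proof.* Statement 1 is part of Lemma 5. For the others, define

$$
q_n=|x(t_{n+1})-x^*(v^n)|,\qquad \varepsilon_n=c^2e^{-\lambda T_n}.
$$

Then $\|y^n-g(v^n)\|\le q_n$, and $\varepsilon_n\to0$ by (8). Lemma 5 gives

$$
q_{n+1}\le\varepsilon_{n+1}\big(q_n+\|v^{n+1}-v^n\|\big). \tag{22}
$$

The actual probe $v^{2k+1}$ is within $hq_{2k}$ of the ideal probe $v'=v^{2k}+hg(v^{2k})$, since the latter lies in $\mathcal B_2$. Hence $\|y^{2k+1}-g(v')\|\le q_{2k+1}+\ell hq_{2k}$. Comparing (9) with (16),

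$$
\|v^{2k+2}-F(v^{2k})\|\le\frac\theta h\big((1+\ell h)q_{2k}+q_{2k+1}\big)\le\frac{q_{2k}+q_{2k+1}}h . \tag{23}
$$

*Statement 2):* Since $\|v^{n+1}-v^n\|\le\Delta$, (22) implies $q_n\to0$. Put $a_k=(\|g(v^{2k})\|-G^*)_+$. By Lemmas 2 and 3 and by (23),

$$
a_{k+1}\le(1-2\theta\beta^2)a_k+\frac{\ell}{h}(q_{2k}+q_{2k+1}),
$$

so $a_k\to0$. The error $\mathcal E$ is a continuous function of $x$ near the compact set $x^*(\mathcal B_3)$, and equals $\|g(v)\|/\varrho$ at $x^*(v)$. Therefore $\mathcal E(t_{2k+1})-\|g(v^{2k})\|/\varrho\to0$, which proves (21).

*Statements 3) and 4):* By continuity, (18) holds for all $v\in\mathcal B_3$ near $\bar v$. If $\mu\ge2\kappa\Delta$, it holds on all of $\mathcal B_3$. Let

$$
\delta_k=\|v^{2k}-\bar v\|,\qquad U_k=\delta_k+2q_{2k}/h,\qquad \bar\varepsilon_k=\max\{\varepsilon_{2k+1},\varepsilon_{2k+2}\}.
$$

Suppose that $v^{2k}$ satisfies (18). From (9), (22), (23), and Lemma 4, we get in turn

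$$
\begin{aligned}
\|v^{2k+1}-v^{2k}\|&\le h(\ell\delta_k+q_{2k})\le U_k,\\
q_{2k+1}&\le2\bar\varepsilon_kU_k,\\
\delta_{k+1}&\le\gamma\delta_k+(q_{2k}+q_{2k+1})/h\le(\gamma+2\bar\varepsilon_k/h)U_k,\\
\|v^{2k+2}-v^{2k+1}\|&\le\delta_{k+1}+\delta_k+U_k\le(3+2\bar\varepsilon_k/h)U_k,\\
q_{2k+2}&\le\bar\varepsilon_k(3+2\bar\varepsilon_k+2\bar\varepsilon_k/h)U_k .
\end{aligned}
$$

Consequently,

$$
U_{k+1}\le(\gamma+o_k)U_k,\qquad o_k=\frac{2\bar\varepsilon_k}{h}\Big(4+2\bar\varepsilon_k+\frac{2\bar\varepsilon_k}h\Big)\to0 .
$$

The products $\prod_{j<k}(\gamma+o_j)$ do not depend on the trajectory, are bounded, and tend to zero geometrically. If $U_0$ is small, induction shows that (18) holds at every cycle and that $U_k$ is at most $U_0$ times this product. If $\mu\ge2\kappa\Delta$, the same is true for every $U_0$.

Finally, by Lemma 5 and the estimates above, the distance of $(x,v)$ from the equilibrium on $[t_{2k+1},t_{2k+3})$ is at most a fixed multiple of $U_k$. Both $U_0$ and the distance on $[0,t_1)$ are at most a fixed multiple of the initial distance. This proves stability and convergence. ∎

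**Remark 2 (Role of the margin).** Statement 4 needs some hypothesis, because a narrow band can contain several operating points. Take two equally rated DGUs with reference $V^*$, each feeding a constant power $P$ and joined by a resistance $R_1$. Besides $V^*\mathbf 1$, the profiles $V_{1,2}=V^*\pm(V^{*2}-PR_1/2)^{1/2}$ are operating points when $PR_1<2V^{*2}$. They approach $V^*\mathbf 1$ as $PR_1\uparrow2V^{*2}$. Statements 1–3 still apply in this situation.

**Remark 3 (Constant sampling period).** The contraction factors in Lemmas 3 and 4 involve the network only through $\mu$. If $T_n\equiv T$ is large, the same proof gives (21) with an additional term $O(e^{-\lambda T})$. It also gives Statements 3 and 4 once $T$ exceeds a threshold depending on $c$, $\lambda$, $\mu$, and the gains. Condition (8) removes the need to know this threshold.

**Remark 4 (Scope).** Bound (21) concerns a root-mean-square error, sampled at the end of each non-probing interval. It does not limit individual or transient currents. When the error does not vanish, the probes persist, with amplitude ultimately at most $\zeta$. Switching, command saturation, measurement noise, and communication delays are not modeled.

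## V. Limits of Line-Independent Control

We now show that the aperiodicity and the slowdown of the controller have a structural cause.

Consider identical DGUs with reference $V^*$ and identical loads with $I_L'(V^*)=-d_0<0$. For ZIE loads, this means that (1) is strictly violated. Connect $N$ such units in a path, called the *feeder*, by lines of resistance $R_1\le2/d_0$. Define $\varphi\in(0,\pi/2]$ by $2-2\cos\varphi=d_0R_1$, and choose $N$ such that

$$
\pi<N\varphi<2\pi .
$$

Such an integer exists, and it is at least 3. The *ring* is obtained by joining buses $1$ and $N$ through a tie line with parameters $R_0,L_0>0$. Both networks have the operating point $V^*\mathbf 1$, at which all line currents vanish. In this section, the plant is linearized there and all variables denote deviations.

Let $\mathcal L_f$ be the conductance Laplacian of the feeder, and let $b=(1,0,\dots,0,-1)^T$. The eigenvalues of $\mathcal L_f$ are $(2-2\cos(\pi j/N))/R_1$ for $j=0,\dots,N-1$. Thus $H=\mathcal L_f-d_0\mathbf I$ is invertible, and the feeder is nondegenerate. Direct substitution shows that

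$$
(H^{-1}b)_i=\frac{R_1\sin\big(\varphi(\frac{N+1}2-i)\big)}{2\cos(N\varphi/2)\sin(\varphi/2)} .
$$

Since $\tan(N\varphi/2)<0$, it follows that

$$
R^*:=-b^TH^{-1}b=R_1\Big(1-\tan\frac{N\varphi}2\cot\frac\varphi2\Big)>R_1 . \tag{24}
$$

Moreover, $\det(H+bb^T/R_0)=(1-R^*/R_0)\det H$. Hence the ring is nondegenerate whenever $R_0\ne R^*$.

Perturb the load currents of the feeder by $b\iota$, with $\iota$ a constant scalar. In steady state $I_t=HV+b\iota$. The two objectives then force $I_t=0$, and so

$$
b^TV=R^*\iota . \tag{25}
$$

Closing the tie amounts to generating $\iota$ by

$$
L_0\dot\iota=-R_0\iota+b^TV. \tag{26}
$$

The controllers below may be centralized and may measure $V$, $\dot V$, and $I_t$ at all buses. A *linear periodic controller* is finite-dimensional, has piecewise continuous periodic coefficients, and may apply linear jumps to its own state at finitely many fixed instants per period. This covers sampled-data designs. Such a controller *regulates the feeder* if the closed loop is exponentially stable and, for every constant $\iota$, $V$ and $I_t$ converge to constants meeting both objectives. Decoupled conserved states, such as $\mathbf 1^T\Omega$, are removed beforehand.

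**Theorem 2 (Limits of line-independent control).** *For the linearized feeder and ring, the following statements hold.*

1. *If a linear time-invariant controller regulates the feeder, then the ring is unstable under this controller for every $R_0<R^*$ and every $L_0$. This includes $R_0=R_1$.*
2. *Suppose a linear periodic controller regulates the feeder. Then, for all but countably many $L_0>0$, the ring is unstable for all $R_0$ in an open interval with endpoint $R^*$.*
3. *Suppose a causal controller, possibly nonlinear and time-varying, has a finite tracking gain $\Gamma$ on the feeder. That is, starting from rest,*
$$
\int_0^t(b^TV-R^*\iota)^2\,ds\le\Gamma^2\int_0^t\dot\iota^{\,2}\,ds \tag{27}
$$
*for all $t\ge0$ and all $C^1$ signals $\iota$ with $\iota(0)=0$. If $R_0<R^*$ and $L_0>\Gamma$, then an arbitrarily small bounded load perturbation makes the tie current grow exponentially, for as long as the solution exists.*

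*Proof.* For Statements 1 and 2, write the controlled feeder between jumps as $\dot X=\mathcal A(t)X+\mathcal G(t)\iota$, with $b^TV=\mathcal CX$. Put $\epsilon=1/L_0$.

*Statement 1):* By (25), $-\mathcal C\mathcal A^{-1}\mathcal G=R^*$. Let $\mathcal A_r$ be the closed-loop matrix of the ring. A Schur complement gives

$$
\det(-\mathcal A_r)=\epsilon(R_0-R^*)\det(-\mathcal A)<0,
$$

because $\mathcal A$ is Hurwitz. Hence $\det(s\mathbf I-\mathcal A_r)$ has a positive real root.

*Statement 2):* Let $T$ be the period, and let $\mathcal M(R_0,\epsilon)$ be the monodromy matrix of the ring. The parameters enter the linear dynamics polynomially, so

$$
\chi(R_0,\epsilon)=\det\big(\mathbf I-\mathcal M(R_0,\epsilon)\big)
$$

is an entire function.

For $\iota\equiv1$, the feeder has a unique periodic solution $X_p$, and $\mathcal CX_p\equiv R^*$ by (25). The periodic change of variables $Z=X-X_p\iota$ preserves $\chi$ and gives

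$$
\dot Z=\mathcal A(t)Z-X_p(t)\dot\iota,\qquad \dot\iota=\epsilon\big(\mathcal CZ+(R^*-R_0)\iota\big).
$$

The jumps act on $Z$ as in the unperturbed feeder. For $R_0=R^*$, the pair $(Z,\iota)\equiv(0,1)$ is a solution. Therefore

$$
\chi(R^*,\epsilon)=0\qquad\text{for every }\epsilon. \tag{28}
$$

Let $\mathcal M_0$ be the monodromy matrix of the feeder. In the new variables, as $\epsilon\to0$,

$$
\mathcal M=\begin{bmatrix}\mathcal M_0+O(\epsilon)&O(\epsilon)\\ O(\epsilon)&1+\epsilon T(R^*-R_0)+O(\epsilon^2)\end{bmatrix}.
$$

Hence $\partial_\epsilon\chi(R_0,0)=T(R_0-R^*)\det(\mathbf I-\mathcal M_0)$, where $\det(\mathbf I-\mathcal M_0)\ne0$ by stability. The entire function $\epsilon\mapsto\partial_{R_0}\chi(R^*,\epsilon)$ is thus not identically zero, and has at most countably many zeros.

For every other $\epsilon>0$, (28) shows that $\chi(\cdot,\epsilon)$ changes sign at $R^*$. On the side where $\chi<0$, the matrix $\mathcal M$ has a real eigenvalue larger than one.

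*Statement 3):* For $\nu>0$, perturb the loads of the ring by $b\,\nu(1-e^{-R_0t/L_0})/R_0$. Let $\iota$ be the sum of this scalar signal and the tie current. Define

$$
a=R^*-R_0>0,\qquad z=a\iota+\nu,\qquad \eta=b^TV-R^*\iota .
$$

The line equation gives $L_0\dot\iota=z+\eta$. Let $\|\cdot\|_t$ be the $L^2(0,t)$ norm. By (27), $\|z\|_t\le(L_0+\Gamma)\|\dot\iota\|_t$, and

$$
\frac{z(t)^2-\nu^2}{2a}=\int_0^tz\dot\iota\,ds\ge(L_0-\Gamma)\|\dot\iota\|_t^2\ge\frac{L_0-\Gamma}{(L_0+\Gamma)^2}\|z\|_t^2 .
$$

Integrating this inequality yields $z(t)^2\ge\nu^2\exp\big(2a(L_0-\Gamma)t/(L_0+\Gamma)^2\big)$. ∎

**Remark 5 (Interpretation).** Statement 1 is the determinant argument of [8], [9], applied to current sharing. Statement 2 shows that periodic sign changes cannot cover all nondegenerate networks, even if the line time constants are known to be very small. Statement 3 shows that no time-uniform tracking speed is compatible with arbitrary lines. The theorem does not assert that the rates in Section IV are optimal.

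## VI. Example

The figures below follow from closed-form expressions, not from simulation. Consider $N=24$ units at $V^*=48$ V. Each feeds a 1 kW constant-power load and is rated at $w_i=1000/48$ A. All lines have resistance $0.1\,\Omega$. Condition (1) fails at every bus.

*Time-invariant control:* Here $d_0\approx0.434$ S and $N\varphi\approx5.01$, so Section V applies, with $R^*\approx0.81\,\Omega$. No linear time-invariant controller regulates both the ring and the feeder left by a single line outage.

*Proposed control:* Impose limits of $\pm5\%$, so that $\Delta=4.8$ V. Assumption 1 holds with $p=1.06$, $d=0.0231\ \mathrm V^{-1}$, and $\kappa=1.02\times10^{-3}\ \mathrm V^{-2}$. One may take $\zeta=0.24$ V, $\varrho=0.22$ V, $h=0.025$, and $\theta=1/8$. Then $\mathcal B_4$ is the $\pm3\%$ band.

The two smallest positive Laplacian eigenvalues of the feeder are $0.171$ S and $0.681$ S, and the smallest one of the ring is $0.681$ S. In both networks,

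$$
\mu\approx0.0119\ \mathrm V^{-1}>2\kappa\Delta\approx0.0098\ \mathrm V^{-1}.
$$

By Theorem 1, the same controller attains both objectives exactly in both configurations. It does so from every initial state allowed there and for all line inductances.

On any other connected network whose loads obey the same bounds, (21) guarantees a sampled error ultimately within $2.9\%$ of rated current of the best admissible one. For $\pm2\%$ limits, the corresponding figure is below $0.5\%$.

The cost is speed. Near the operating point, the slowest mode of (16) contracts by about $\theta(\varrho\mu)^2\approx10^{-6}$ per cycle.

## VII. Conclusions

Load passivity is not necessary for line-independent current sharing and voltage balancing. Given bounds on the load curves and a common clock with growing intervals, one distributed controller enforces voltage limits and stabilizes every nondegenerate operating point in a prescribed band. Globally, its sampled error comes within a second-order term of the best admissible one. For non-passive loads, linear time-invariant and periodic controllers cannot stabilize all such networks, and neither can controllers with a finite tracking gain.

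The construction establishes what is achievable but converges slowly. Accelerating the correction step, removing the common clock, and admitting buses without a DGU remain open.

## Appendix: Proof of Lemma 5

*Voltage limits:* By (9), every set-point lies in $\mathcal B_2$. As long as $V$ stays in $\mathcal B_0$, the variables $u$, $I$, and $\omega$ are states of exponentially stable linear systems with bounded inputs. They are therefore bounded uniformly in time.

By (6), $(C_{ti}/w_i)\dot V_i$ is then the sum of $-\psi(V_i)$ and a uniformly bounded term. Hence $\dot V_i>0$ near $V_{\min}$ and $\dot V_i<0$ near $V_{\max}$. The voltages remain in a compact subset of the interior of $\mathcal B_0$, and the solution exists for all time.

*Lipschitz bound:* Let $\xi=\mathsf V(v')-\mathsf V(v)$. Lemma 2 gives $\|\xi\|\le\ell\|v'-v\|$. Since $\mathbf I+\varrho D(v,v')\succ0$,

$$
\varrho\langle\xi,A\xi\rangle\le\langle\xi,v'-v\rangle\le\ell\|v'-v\|^2 .
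$$

The corresponding difference of line currents, $\hat I=R^{-1}B^T\xi$, satisfies

$$
\hat I^TL\hat I\Big/\sum_iw_i\le\max_l\frac{L_l}{R_l}\,\langle\xi,A\xi\rangle .
$$

The other two components of $x^*$ are nonexpansive in $v$. This proves the first estimate.

*Exponential settling:* On $[t_n,t_{n+1}]$, let a tilde denote the deviation from $x^*(v^n)$. From (6) and (7),

$$
\dot{\tilde u}=-\alpha\tilde u,\qquad \dot{\tilde\omega}=-W^{-1}\mathcal L_c^2\tilde\omega,\qquad\langle\tilde\omega\rangle=0 .
$$

The operator $W^{-1}\mathcal L_c^2$ is self-adjoint and positive definite on zero-mean vectors. Thus both $\tilde u$ and $\tilde\omega$ decay exponentially.

Define $E\ge0$ by

$$
E^2=\big(\tilde V^TC_t\tilde V+\tilde I^TL\tilde I\big)\Big/\sum_iw_i .
$$

In the derivative of $E^2$, the terms containing $B$ cancel. Since $\psi$ is nondecreasing and $f_i'\ge-d$,

$$
\frac12\frac{d}{dt}E^2\le-\Big(\frac1\varrho-d\Big)\|\tilde V\|^2-\frac{\tilde I^TR\tilde I}{\sum_iw_i}+\frac{\|\tilde V\|\,\|\tilde u\|}{\varrho}\le-\lambda_0E^2+c_0E\|\tilde u\|,
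$$

where

$$
\lambda_0=\min\Big\{\min_i\frac{19\,w_i}{20\,\varrho\,C_{ti}},\ \min_l\frac{R_l}{L_l}\Big\},\qquad c_0=\frac1\varrho\max_i\Big(\frac{w_i}{C_{ti}}\Big)^{1/2}.
$$

By comparison, $E$ decays exponentially at any rate below $\min\{\lambda_0,\alpha\}$, with a prefactor proportional to $E(t_n)+\|\tilde u(t_n)\|$. Finally, $E+\|\tilde u\|+\|\tilde\omega\|$ is equivalent to $|\tilde x|$, with constants determined by the extreme values of $C_{ti}/w_i$. This proves the second estimate. ∎
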